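\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Esq}[1]{\mathbb{E}\big[\|#1\|^2\big]}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\y}{\bm{y}}
\newcommand{\m}{\bm{m}}
\newcommand{\g}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bD}{\bm{\Delta}}

\begin{document}
\title{\bf A Short Convergence Proof for Federated Learning with Global and Local Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Das et al.\ that \texttt{FedGLOMO} attains $\E[\|\nabla f(\w)\|^2]\le\epsilon$ in $\mathcal{O}(\epsilon^{-1.5})$ iterations on smooth non-convex problems, with heterogeneous clients, partial participation and compressed communication. Our key observation is that a client's local run needs no convergence analysis of its own: whichever batches are drawn, its search direction stays close to the gradient it started from. As a result, two elementary lemmas and one summation take the place of the eleven lemmas and three imported results of the original proof. With the same assumptions, learning rate and momentum parameter, we obtain the original bound with $16$ in place of $39$, over a wider range of parameters. Like the original proof, ours needs the messages of the very first round to be unquantized, and we show that the bound is false otherwise.
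\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL) \cite{mcmahan}, a server fits a model $\w\in\mathbb{R}^d$ to data held by $n$ clients. If client $i$ has data distribution $\mathcal{D}_i$ and the loss is $\ell$, the function to be minimized is
\begin{equation}
\label{eq:obj}
f(\w):=\frac1n\sum_{i=1}^n f_i(\w),\qquad f_i(\w):=\E_{\bm{x}\sim\mathcal{D}_i}[\ell(\bm{x},\w)].
\end{equation}
To save communication, only some of the clients are contacted in a round, each takes several local steps before replying, and the replies are compressed. All three measures introduce error into the server's update.

Das, Acharya, Hashemi, Sanghavi, Dhillon and Topcu \cite{das} designed \texttt{FedGLOMO} to control these errors with variance-reducing momentum, used both at the server and at the clients. Their main result \cite[Theorem~1]{das} bounds the average squared gradient norm over $K$ rounds by $\mathcal{O}(K^{-2/3})$. It is explicit in all problem parameters, and it assumes no uniform bound on $\|\nabla f_i-\nabla f\|$.

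The proof in \cite{das} is long because it nests one convergence analysis inside another. The local search directions are bounded through the expected decrease of the local loss, and that decrease is bounded in turn through the search directions. Sums over local steps are then carried through the analysis of the server. We show that the inner analysis can be removed, and that the outer one need not see the local steps.

\medskip\noindent Our \textbf{contributions} are as follows.

\medskip\noindent\textbf{(a)} We bound a local run \emph{for every choice of batches}, using smoothness and the triangle inequality (Lemma~\ref{lem:client}). One mean-square estimate (Lemma~\ref{lem:avg}) then controls both the bias and the variance of the clients' average output. After this, the server is handled by a standard single-machine argument.

\medskip\noindent\textbf{(b)} This proves \cite[Theorem~1]{das} with its full dependence on heterogeneity, quantization, participation and the number of local steps (Theorem~\ref{thm:main}). The constant improves from $39$ to $16$. The two-sided restriction on the number of local steps is replaced by the weaker requirement that the momentum parameter be at most $1$.

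\medskip\noindent\textbf{(c)} We make explicit a condition on the first round that is used in the proof of \cite{das} but is absent from the statement there. We show that it is necessary, and we give the bound that holds without it (Remark~\ref{rem:first} and Theorem~\ref{thm:first}).

\section{Related Work}
\label{sec:related}
\textbf{The original analysis of \texttt{FedGLOMO}:}
The closest work is \cite{das}, which contains the only earlier proof of this theorem that we know of. We use the numbering of its arXiv version. Besides the algorithm, assumptions and parameters, we keep several of its ideas. These are the recursion comparing the server's momentum with the mean client output (its Lemma~8), the Lipschitz property of a local run (Lemma~9), the splitting of the errors by their source (Lemmas~2, 3 and~10), and the use of $\|\nabla f_i\|^2\le 2Lf_i$ instead of a dissimilarity bound. The last device also appears in the analysis of SGD in \cite{khaled}.

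\medskip\noindent\textbf{Variance reduction on a single machine:}
The client recursion is that of \texttt{SARAH} \cite{nguyen} and \texttt{SPIDER} \cite{fang}. The increment bound $\|\bv_\tau-\bv_{\tau-1}\|\le\eta L\|\bv_{\tau-1}\|$ is standard there, as part of a martingale variance computation that we also use. We additionally apply this bound before taking any expectation. The server recursion is that of \texttt{STORM} \cite{cutkosky}, which \cite{liu} analyze with constant parameters. Our descent inequality is the one in the analysis of \texttt{PAGE} \cite{page,pagenote}.

\medskip\noindent\textbf{Local runs as biased oracles:}
\cite{reddi} treat a client's displacement as a pseudo-gradient, and \cite{charles} study the resulting vector field. \cite{biased} analyze \texttt{STORM}-type methods for a general biased oracle, assuming bounds on its bias and variance that are uniform in $\w$. Such bounds are not available in our setting.

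\medskip\noindent\textbf{Other momentum-based methods in FL:}
\cite{mime,stem,cheng} combine variance-reducing momentum with local steps, and \cite{dasha} combine it with compression and partial participation. These results concern different update rules and do not give the bound for \texttt{FedGLOMO}.

\medskip\noindent Table~\ref{tb:comp} sets the two proofs side by side. No result from the works above is invoked in our proofs.

\begin{table}[t]\small\centering
\caption{How each part of the theorem is proved in \cite{das} and here.}
\label{tb:comp}
\begin{tabular}{@{}p{0.25\linewidth}p{0.39\linewidth}p{0.28\linewidth}@{}}\toprule
Quantity & Das et al.\ \cite{das} & \textbf{This work}\\\midrule
Size of the local directions & Descent analysis of each client (Lemmas 5, 6, 11; two lemmas of \cite{liu}) & Triangle inequality (Lemma~\ref{lem:client}(a))\\\midrule
Sensitivity to the starting point & Induction on a recursion with full memory (Lemma 9) & Triangle inequality (Lemma~\ref{lem:client}(b))\\\midrule
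Error of the average direction & Lemmas 2, 3, 4, 7 & Lemma~\ref{lem:avg}\\\midrule
Progress of the server & Unrolled sums over rounds, clients and local steps (Lemmas 1, 8, 10; a lemma of \cite{fedpaq}) & Two scalar inequalities, summed over rounds\\\midrule
Growth of the loss & A second recursion, for partial sums & Taking a maximum\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}
There are $K$ rounds, $E\ge1$ local steps per round and $n\ge2$ clients. In round $k\ge1$ the server contacts a uniformly random set $\mathcal{S}_k\subseteq[n]$ of $r$ clients. We write $\widetilde\nabla f_i(\w;\mathcal{B})$ for the average of $\nabla_{\w}\ell(\bm{x},\w)$ over a batch $\mathcal{B}$ of client $i$; it is an unbiased estimate of $\nabla f_i(\w)$. All batches, client sets and quantizer calls use independent randomness. A client draws its batches in the same way in all rounds $k\ge1$. Round $0$ may use any batch size, including full batches.

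A bar denotes an average over $i\in[n]$. We need the usual formula for sampling without replacement: for fixed vectors $\y_1,\dots,\y_n$,
\begin{equation}
\label{eq:sample}
\E\Big[\Big\|\frac1r\sum_{i\in\mathcal{S}_k}\y_i-\overline{\y}\Big\|^2\Big]
=\frac{\rho}{n}\sum_{i}\|\y_i-\overline{\y}\|^2
\le\frac{\rho}{n}\sum_{i}\|\y_i\|^2,
\qquad \rho:=\frac{n-r}{r(n-1)}.
\end{equation}
To check the equality, assume $\overline{\y}=\bm{0}$, so that $\sum_{i\ne j}\langle\y_i,\y_j\rangle=-\sum_i\|\y_i\|^2$. Expanding the square then gives $\frac1{r^2}\big(\frac rn-\frac{r(r-1)}{n(n-1)}\big)\sum_i\|\y_i\|^2$.

\section{\texttt{FedGLOMO}: Momentum Applied to a Biased Oracle}
\label{sec:alg}
We restate Algorithms 1 and 2 of \cite{das}, with learning rate $\eta$ and momentum parameter $\beta$. It is convenient to divide every message by $\gamma:=\eta E$, so that it has the scale of a gradient. Accordingly, if $Q_D$ is the quantizer, we put $Q(\y):=Q_D(\gamma\y)/\gamma$.

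\medskip\noindent\textbf{Client update.} In round $k$, client $i$ draws batches $\mathcal{B}^{(i)}_{k,1},\dots,\mathcal{B}^{(i)}_{k,E-1}$. Its \emph{local run from $\z$} starts with $\z_0=\z$ and $\bv_0=\nabla f_i(\z)$, and continues by
\begin{equation}
\label{eq:local}
\z_{\tau+1}=\z_\tau-\eta\bv_\tau,\qquad
\bv_\tau=\bv_{\tau-1}+\widetilde\nabla f_i(\z_\tau;\mathcal{B}^{(i)}_{k,\tau})-\widetilde\nabla f_i(\z_{\tau-1};\mathcal{B}^{(i)}_{k,\tau}).
\end{equation}
The output of the run is
\[
\g_k^{(i)}(\z):=\frac{\z-\z_E}{\gamma}=\frac1E\sum_{\tau=0}^{E-1}\bv_\tau .
\]
For the run from the server's current point $\w_k$, we denote $\z_\tau$ and $\bv_\tau$ by $\w^{(i)}_{k,\tau}$ and $\bv^{(i)}_{k,\tau}$. In the analysis, the runs and their quantized outputs are defined for all $n$ clients, whether or not they are contacted.

\medskip\noindent\textbf{Server update.} The server moves to $\w_{k+1}=\w_k-\gamma\m_k$; the vector $\gamma\m_k$ is called $\bm{u}_k$ in \cite{das}. In round $0$, all clients reply at full precision (see Remark~\ref{rem:first}):
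\begin{equation}
\label{eq:init}
\m_0=\frac1n\sum_{i}\g_0^{(i)}(\w_0).
\end{equation}
In round $k\ge1$, each contacted client runs from both $\w_k$ and $\w_{k-1}$ on the same batches, and
\begin{gather}
\label{eq:server}
\m_k=\beta\bp_k+(1-\beta)(\m_{k-1}+\bD_k),\quad\text{where}\\
\nonumber
\bp_k:=\frac1r\sum_{i\in\mathcal{S}_k}Q\big(\g_k^{(i)}(\w_k)\big),\qquad
\bD_k:=\frac1r\sum_{i\in\mathcal{S}_k}Q\big(\g_k^{(i)}(\w_k)-\g_k^{(i)}(\w_{k-1})\big).
\end{gather}

\section{Main Result for \texttt{FedGLOMO}}
\label{sec:result}
We work under the four assumptions of \cite{das}.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
For every $\bm{x}$, the map $\w\mapsto\nabla_{\w}\ell(\bm{x},\w)$ is $L$-Lipschitz. The same then holds for $\widetilde\nabla f_i(\cdot\,;\mathcal{B})$, $\nabla f_i$ and $\nabla f$.
\end{assumption}

\begin{assumption}[\textbf{Non-negativity}]\label{as:nonneg}
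$f_i\ge0$ for all $i\in[n]$.
\end{assumption}

\begin{assumption}[\textbf{Quantization}]\label{as:quant}
There is $q\ge0$ such that $\E[Q_D(\y)]=\y$ and $\Esq{Q_D(\y)-\y}\le q\|\y\|^2$ for every fixed $\y$. The same then holds for $Q$.
\end{assumption}

\begin{assumption}[\textbf{Heterogeneity}]\label{as:het}
Let $\widetilde{\bm e}^{(i)}_{k,\tau}:=\nabla f_i(\w^{(i)}_{k,\tau})-\nabla f_i(\overline{\w}_{k,\tau})$. There is $\alpha\ge0$ such that, for all $k$ and $\tau$,
\[
\E\Big[\Big\|\sum_{i}\widetilde{\bm e}^{(i)}_{k,\tau}\Big\|^2\Big]\le\alpha\sum_{i}\Esq{\widetilde{\bm e}^{(i)}_{k,\tau}}.
\]
\end{assumption}
The choice $\alpha=n$ is always valid, and a smaller $\alpha$ gives a better bound. We state the theorem, comment on it and outline the argument. Appendix~\ref{sec:proofs} has the complete proof.

\begin{theorem}[\textbf{Smooth non-convex case}]
\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, and put
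\[
A:=\frac1n\Big(\alpha+\frac4E\Big),\qquad
B:=\frac qn+(1+q)\rho,\qquad
M:=A+800e^2(1+q)(E+1)^2B.
\]
Run \texttt{FedGLOMO}, i.e., \eqref{eq:local}--\eqref{eq:server}, with
\[
\eta=\frac{1}{6LE(KM)^{1/3}}\quad\text{and}\quad
\beta=160e^2(1+q)\eta^2L^2E^2(E+1)^2 .
\]
If $\beta\le1$, which is the case whenever $E+1\le\frac13\sqrt{1+q}\,\rho K$, then
\begin{equation}
\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\Esq{\nabla f(\w_k)}\le\frac{16Lf(\w_0)M^{1/3}}{K^{2/3}}.
\end{equation}
\end{theorem}

\begin{remark}[\textbf{Comparison with the original statement}]
The values of $\eta$ and $\beta$ are exactly those of \cite[Theorem~1]{das}. That theorem asserts \eqref{eq:main} with $39$ in place of $16$. It assumes $E+1\le\frac13\sqrt{1+q}\,\rho K$, which excludes $r=n$, together with a lower bound on $E+1$ that we do not need.
\end{remark}

\begin{remark}[\textbf{Iteration complexity}]
By \eqref{eq:main}, a uniformly random iterate has expected squared gradient norm at most $\epsilon$ once $K\ge\sqrt M\,(16Lf(\w_0)/\epsilon)^{1.5}$. The condition $\beta\le1$ is a lower bound on $K$ that does not involve $\epsilon$. For $E=\mathcal{O}(1)$ we have $M=\mathcal{O}\big(\frac\alpha n+(1+q)^2(\rho+\frac1n)\big)$. Omitting the $\frac1n$ term as in \cite{das} (it is $\mathcal{O}(\rho)$ when $r/n$ is bounded away from $1$) gives the complexity stated there, $K=\mathcal{O}\big(\max\{\sqrt{\alpha/n},(1+q)\sqrt\rho\}\,\epsilon^{-1.5}\big)$.
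\end{remark}

\begin{remark}[\textbf{The first round}]
\label{rem:first}
The pseudocode of \cite{das} also applies $Q_D$ in round $0$. The proof there, however, sets the initial error of the server to zero ($\bm{u}_0=\overline{\bm\delta}_0$ in its notation), which presupposes that this round is not quantized. This is why we use \eqref{eq:init}. The condition cannot be avoided: with a quantized first round, the rate for these parameters can be as slow as $K^{-1/3}$; see Appendix~\ref{sec:first}. The original proof also takes full local batches in round $0$, which we allow but do not require.
\end{remark}

\subsection*{Proof Sketch of Theorem~\ref{thm:main}:}
Let $h:=\eta LE$. One local step changes the search direction by at most $\eta L$ times its length, so a whole run changes it by a fraction of about $h$. Hence $\g_k^{(i)}(\z)$ equals $\nabla f_i(\z)$ up to a relative error $\mathcal{O}(h)$, for all batches. Similar reasoning shows that it is Lipschitz in $\z$. This is Lemma~\ref{lem:client}, and for $\alpha=n$ nothing more about the clients is needed. Lemma~\ref{lem:avg} serves only to gain the factor $A$ in the squared error when we average over clients.

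The server therefore runs \texttt{STORM} with a Lipschitz oracle whose bias and variance are controlled by $F:=\max_{k\le K}\E[f(\w_k)]$. Summing its error recursion and the descent inequality gives
\[
\E[f(\w_N)]+0.49\gamma\sum_{k<N}\Esq{\nabla f(\w_k)}\le f(\w_0)+\frac F5\qquad\text{for all }N\le K.
\]
The first term on the left shows that $F\le\frac54f(\w_0)$, and the second then gives \eqref{eq:main}.

\section{Conclusion}
We proved the convergence theorem for \texttt{FedGLOMO} without analyzing the progress that clients make on their own losses. It suffices that each local run is a small, Lipschitz perturbation of a gradient evaluation. For the same reason, our proof shows no gain from taking many local steps. It thus leaves open the question in \cite[Remark~4]{das} of whether they can reduce the number of rounds that \texttt{FedGLOMO} needs.

\clearpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

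\section{Detailed Proofs}
\label{sec:proofs}
\textbf{Notation for the proofs:}
\begin{gather*}
h:=\gamma L=\frac{1}{6(KM)^{1/3}},\qquad F:=\max_{0\le k\le K}\E[f(\w_k)],\qquad V:=3LF,\\
\overline{\g}_k:=\frac1n\sum_i\g_k^{(i)}(\w_k),\qquad
\bG(\z):=\frac1n\sum_i\E\big[\g_1^{(i)}(\z)\big]\ \text{ for fixed }\z,\\
b_k:=\Esq{\overline{\g}_k-\nabla f(\w_k)},\qquad s_k:=\Esq{\m_k-\bG(\w_k)}.
\end{gather*}
Thus $b_k$ is the error caused by the local steps, and $s_k$ is the server's error in tracking the mean client output. These expectations are finite. Indeed, each $f_i$ grows at most quadratically, so the outputs grow at most linearly by Lemma~\ref{lem:client}(a), and $Q$ multiplies second moments by at most $1+q$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
\emph{The parameters.} If $E+1\le\frac13\sqrt{1+q}\,\rho K$, then
\[
KM\ge800e^2(1+q)^2(E+1)^2\rho K\ge2400e^2\big(\sqrt{1+q}\,(E+1)\big)^3\ge\big(20\sqrt{1+q}\,(E+1)\big)^3,
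\]
and so $\beta=160e^2(1+q)(E+1)^2h^2\le160e^2/120^2<1$. From now on we assume only $\beta\le1$. Since $160e^2>900$ and $E\ge1$, the definitions give
\begin{equation}
\label{eq:par}
(1+q)E^2h^2\le\frac{\beta}{900},\qquad h^2\le\frac{\beta}{3600},\qquad Kh\,(h^2A+5\beta B)=Kh^3M=\frac1{216}.
\end{equation}
In particular $hE\le\frac1{30}$, so Lemmas~\ref{lem:client} and~\ref{lem:avg} below apply.

\medskip\noindent\emph{The server's error.} Let $k\ge1$. Given the earlier rounds, $\overline{\g}_k$ and $\bp_k$ have mean $\bG(\w_k)$, and $\bD_k$ has mean $\bG(\w_k)-\bG(\w_{k-1})$. In particular,
\begin{equation}
\label{eq:bv}
b_k=\Esq{\overline{\g}_k-\bG(\w_k)}+\Esq{\bG(\w_k)-\nabla f(\w_k)}.
\end{equation}
By \eqref{eq:server},
\begin{multline}
\label{eq:err}
\m_k-\bG(\w_k)=(1-\beta)\big(\m_{k-1}-\bG(\w_{k-1})\big)\\
+\beta\big(\bp_k-\bG(\w_k)\big)+(1-\beta)\big(\bD_k-\bG(\w_k)+\bG(\w_{k-1})\big).
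\end{multline}
The last two terms are conditionally centered, and a variance is at most a second moment. Therefore
\begin{equation}
\label{eq:rec0}
s_k\le(1-\beta)s_{k-1}+2\beta^2\,\Esq{\bp_k-\bG(\w_k)}+2\,\Esq{\bD_k}.
\end{equation}
Put $\y_i:=Q(\g_k^{(i)}(\w_k))$, and split $\bp_k-\bG(\w_k)=(\overline{\g}_k-\bG(\w_k))+(\overline{\y}-\overline{\g}_k)+(\bp_k-\overline{\y})$. These three errors are orthogonal, as one sees by drawing first the batches, then the quantizers, and then $\mathcal{S}_k$. Lemma~\ref{lem:client}(a) gives $\frac1n\sum_i\Esq{\g_k^{(i)}(\w_k)}\le V$. Bounding the three errors by \eqref{eq:bv}, Assumption~\ref{as:quant} and \eqref{eq:sample} respectively, we get
\[
\Esq{\bp_k-\bG(\w_k)}\le b_k+\frac qnV+\rho(1+q)V=b_k+BV.
\]
Next, $\w_k-\w_{k-1}=-\gamma\m_{k-1}$. So convexity of $\|\cdot\|^2$, Assumption~\ref{as:quant}, Lemma~\ref{lem:client}(b) and \eqref{eq:par} give
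\[
\Esq{\bD_k}\le4(1+q)E^2h^2\,\Esq{\m_{k-1}}\le\frac\beta8\,\Esq{\m_{k-1}}.
\]
Fix $1\le N\le K$. Insert the last two bounds into \eqref{eq:rec0}, sum over $1\le k<N$, collect the $s_k$ on the left and divide by $\beta$. Using $\beta\le1$, we obtain
\begin{equation}
\label{eq:sum}
\sum_{k<N}s_k\le\frac{s_0}{\beta}+\sum_{k<N}\Big(2\beta BV+2b_k+\frac14\Esq{\m_k}\Big).
\end{equation}
By Lemma~\ref{lem:client}(a), the average output from $\w_0$ lies within $h\sqrt V$ of $\nabla f(\w_0)$ for any batches. Hence so do $\m_0$ and $\bG(\w_0)$, and $s_0\le4h^2V$.

\medskip\noindent\emph{Descent.} By smoothness,
\begin{align*}
f(\w_{k+1})&\le f(\w_k)-\gamma\langle\nabla f(\w_k),\m_k\rangle+\frac{\gamma h}2\|\m_k\|^2\\
&=f(\w_k)-\frac\gamma2\|\nabla f(\w_k)\|^2-\frac{\gamma(1-h)}2\|\m_k\|^2+\frac\gamma2\|\m_k-\nabla f(\w_k)\|^2 .
\end{align*}
We have $\Esq{\m_k-\nabla f(\w_k)}\le2s_k+2b_k$. For $k\ge1$ this follows from \eqref{eq:bv}, and for $k=0$ the left side equals $b_0$. As $h\le\frac12$,
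\begin{equation}
\label{eq:descent}
\E[f(\w_{k+1})]\le\E[f(\w_k)]-\frac\gamma2\Esq{\nabla f(\w_k)}-\frac\gamma4\Esq{\m_k}+\gamma(s_k+b_k).
\end{equation}
Sum this over $k<N$ and use \eqref{eq:sum}. The terms $\Esq{\m_k}$ cancel, leaving
\[
\E[f(\w_N)]+\frac\gamma2\sum_{k<N}\Esq{\nabla f(\w_k)}\le f(\w_0)+\frac{\gamma s_0}\beta+\gamma\sum_{k<N}(2\beta BV+3b_k).
\]
By Lemma~\ref{lem:avg} and $21h^2\le0.01$, we have $3b_k\le12h^2AV+0.01\,\Esq{\nabla f(\w_k)}$. Also, $\gamma V=3hF$ and \eqref{eq:par} give
\[
\frac{\gamma s_0}{\beta}\le\frac{12h^3F}{\beta}\le\frac F{30},\qquad
\gamma KV(2\beta B+12h^2A)\le36F\cdot Kh\,(h^2A+5\beta B)=\frac F6 .
\]
Consequently,
\begin{equation}
\label{eq:final}
\E[f(\w_N)]+0.49\gamma\sum_{k<N}\Esq{\nabla f(\w_k)}\le f(\w_0)+\frac F5 .
\end{equation}
This also holds for $N=0$. Choosing $N$ with $\E[f(\w_N)]=F$ shows that $F\le\frac54f(\w_0)$. Choosing $N=K$ and using $f\ge0$ then gives
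\[
\frac1K\sum_{k<K}\Esq{\nabla f(\w_k)}\le\frac{1.25f(\w_0)}{0.49\,\gamma K}=\frac{7.5}{0.49}\cdot\frac{Lf(\w_0)M^{1/3}}{K^{2/3}}\le\frac{16Lf(\w_0)M^{1/3}}{K^{2/3}}.\qedhere
\]
\end{proof}

\noindent\textbf{The two lemmas behind Theorem~\ref{thm:main}:}

\begin{lemma}[\textbf{One local run}]
\label{lem:client}
Let $hE\le\frac1{30}$. Fix a round $k$, a client $i$ and any realization of its batches.
\begin{itemize}
\item[\textup{(a)}] The run from $\z$ satisfies $\|\bv_\tau\|^2\le3Lf_i(\z)$ and $\|\bv_\tau-\nabla f_i(\z)\|^2\le3h^2Lf_i(\z)$ for $0\le\tau<E$. By convexity, both bounds also hold with $\g_k^{(i)}(\z)$ in place of $\bv_\tau$.
\item[\textup{(b)}] $\|\g_k^{(i)}(\z)-\g_k^{(i)}(\z')\|\le2EL\|\z-\z'\|$ for all $\z,\z'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $P:=\max_{\tau<E}\|\bv_\tau\|$. By \eqref{eq:local} and Assumption~\ref{as:smooth},
\begin{equation}
\label{eq:inc}
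\|\bv_\tau-\bv_{\tau-1}\|\le L\|\z_\tau-\z_{\tau-1}\|=\eta L\|\bv_{\tau-1}\|.
\end{equation}
Adding these increments gives $\|\bv_\tau-\bv_0\|\le hP$, and so $P\le\|\bv_0\|+hP$. Moreover $\|\bv_0\|^2\le2Lf_i(\z)$, because $0\le f_i(\z-\bv_0/L)\le f_i(\z)-\|\bv_0\|^2/(2L)$. Thus $P^2\le2Lf_i(\z)/(1-h)^2\le3Lf_i(\z)$, and both claims follow.

(b) Mark the run from $\z'$ with primes, and let $D:=\max_{\tau<E}\|\z_\tau-\z'_\tau\|$. The distance $\|\bv_\tau-\bv'_\tau\|$ is at most $LD$ for $\tau=0$, and by \eqref{eq:local} it grows by at most $2LD$ per step. Hence
\[
\sum_{\tau<E}\|\bv_\tau-\bv'_\tau\|\le\sum_{\tau<E}(2\tau+1)LD=E^2LD.
\]
It follows that $D\le\|\z-\z'\|+hED$, so $D\le2\|\z-\z'\|$. Dividing the display by $E$ gives the claim.
\end{proof}

\begin{lemma}[\textbf{The average over clients}]
\label{lem:avg}
Let $hE\le\frac1{30}$. Then $b_k\le4h^2AV+7h^2\,\Esq{\nabla f(\w_k)}$ for $0\le k<K$.
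\end{lemma}
\begin{proof}
We drop $k$ from the local variables. Let $R:=\max_{\tau<E}\Esq{\overline{\bv}_\tau-\nabla f(\w_k)}$, so that $b_k\le R$ by convexity. By Lemma~\ref{lem:client}(a), $\frac1n\sum_i\Esq{\bv^{(i)}_t}\le V$ for all $t<E$. For $\tau<E$, write
\[
\overline{\bv}_\tau-\nabla f(\w_k)=
\underbrace{\frac1n\sum_i\big(\bv^{(i)}_\tau-\nabla f_i(\w^{(i)}_\tau)\big)}_{\text{(I)}}
+\underbrace{\frac1n\sum_i\widetilde{\bm e}^{(i)}_\tau}_{\text{(II)}}
+\underbrace{\nabla f(\overline{\w}_\tau)-\nabla f(\w_k)}_{\text{(III)}}.
\]
Reveal the batches one at a time, ordered by local step and then by client. The increment $\bv^{(i)}_t-\bv^{(i)}_{t-1}$ has conditional mean $\nabla f_i(\w^{(i)}_t)-\nabla f_i(\w^{(i)}_{t-1})$. Since $\bv_0^{(i)}=\nabla f_i(\w_0^{(i)})$, the term (I) is $\frac1n$ times the sum of the centered increments, and these are orthogonal. So by \eqref{eq:inc},
\[
\Esq{\text{(I)}}\le\frac{\eta^2L^2}{n^2}\sum_i\sum_{t<\tau}\Esq{\bv^{(i)}_t}\le\frac{h^2V}{nE}.
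\]
For (II), use Assumption~\ref{as:het}, smoothness, the fact that the mean minimizes the sum of squared distances, and $\w^{(i)}_\tau-\w_k=-\eta\sum_{t<\tau}\bv^{(i)}_t$:
\[
\Esq{\text{(II)}}\le\frac{\alpha L^2}{n^2}\sum_i\Esq{\w^{(i)}_\tau-\overline{\w}_\tau}
\le\frac{\alpha L^2}{n^2}\sum_i\Esq{\w^{(i)}_\tau-\w_k}\le\frac{\alpha h^2V}{n}.
\]
For (III), use smoothness and $\overline{\w}_\tau-\w_k=-\eta\sum_{t<\tau}\overline{\bv}_t$:
\[
\Esq{\text{(III)}}\le h^2\max_{t<E}\Esq{\overline{\bv}_t}\le2h^2\big(R+\Esq{\nabla f(\w_k)}\big).
\]
Together, these give $R\le3h^2AV+6h^2\,\Esq{\nabla f(\w_k)}+6h^2R$. Since $6h^2\le\frac17$, solving for $R$ proves the lemma.
\end{proof}

\section{Convergence with a Quantized First Round}
\label{sec:first}
This section justifies Remark~\ref{rem:first}. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[\textbf{Quantized first round}]
\label{thm:first}
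In the setting of Theorem~\ref{thm:main}, replace \eqref{eq:init} by $\m_0=\frac1n\sum_iQ(\g_0^{(i)}(\w_0))$.
\begin{itemize}
\item[\textup{(a)}] The bound \eqref{eq:main} holds after adding $\frac{8qLf(\w_0)}{n\beta K}$ to its right side. For a fixed problem, this term is $\mathcal{O}(K^{-1/3})$.
\item[\textup{(b)}] There is a fixed problem, meeting the conditions of \cite[Theorem~1]{das} for all large $K$, on which the left side of \eqref{eq:main} is $\Omega(K^{-1/3})$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Given the batches, $\m_0-\overline{\g}_0$ is centered. By Assumption~\ref{as:quant} and Lemma~\ref{lem:client}(a), its second moment $\sigma^2$ is at most $3qLf(\w_0)/n$. Quantization thus adds $\sigma^2$ to both $s_0$ and $\Esq{\m_0-\nabla f(\w_0)}$. So \eqref{eq:sum} and \eqref{eq:descent} remain valid, and \eqref{eq:final} holds with $f(\w_0)+\gamma\sigma^2/\beta$ in place of $f(\w_0)$. The final bound grows by $\frac{1.25\,\sigma^2}{0.49\,\beta K}\le\frac{8qLf(\w_0)}{n\beta K}$.

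(b) Take $d=1$, $n=2$, $r=E=1$, $\ell(x,w)=w^2/2$ and $w_0=1$. Let $Q_D(y)$ be $0$ or $2y$ with equal probability. The assumptions hold with $L=q=1$ and $\alpha=0$, and both restrictions on $E+1$ in \cite{das} hold for large $K$. Here $G(w)=w$, $\gamma=\Theta(K^{-1/3})$ and $\beta=\Theta(K^{-2/3})$.

The event $\mathcal{A}:=\{m_0=0\}$ has probability $\frac14$. By \eqref{eq:err}, $\E[m_k-w_k\mid\mathcal{A}]=-(1-\beta)^k$. Hence $\mu_k:=\E[w_k\mid\mathcal{A}]$ satisfies
\[
\mu_0=1,\qquad\mu_{k+1}=(1-\gamma)\mu_k+\gamma(1-\beta)^k,
\]
and induction gives $\mu_k\ge(1-\beta)^k$. By Jensen's inequality, and since $\beta K\to\infty$,
\[
\frac1K\sum_{k<K}\E\big[f'(w_k)^2\big]\ge\frac1{4K}\sum_{k<K}(1-\beta)^{2k}\ge\frac{1-e^{-2\beta K}}{8\beta K}=\Omega(K^{-1/3}).\qedhere
\]
\end{proof}

\end{document}
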